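# Faces of Empirical Depth Regions of Log-Concave Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $k$th Tukey halfspace depth region of $n$ independent observations from a log-concave density on $\mathbb R^d$, $d\ge2$. For $k_0(d)\le k\le n/3$, we determine the expected number of its faces of each dimension, up to factors that depend only on $d$. The order is $k^{(d-1)/3}$ times the expected number of vertices of the convex hull of $\lfloor n/k\rfloor$ observations. The density need not be smooth or symmetric, and no condition is put on the directions that attain the depth.

**Key Words:** Halfspace depth, $k$-hull, random polytope, floating body, cube root asymptotics.

**AMS subject classification:** Primary 60D05; Secondary 62G30, 52A22.

## 1 Introduction

Depth regions are the multivariate counterpart of the intervals between order statistics. The halfspace depth (Tukey, 1975) of $x$ with respect to a distribution $F$ on $\mathbb R^d$ is

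$$HD(x,F)=\inf_{|u|=1}F\{\xi:u\cdot(\xi-x)\ge0\}.$$

If $F_n$ is the empirical distribution of $n$ independent observations from $F$, the $k$th depth region is

$$R_{n,k}=\{x:HD(x,F_n)\ge k/n\}.\tag{1.1}$$

It is a polytope, also called the $k$-hull (Cole et al., 1987), and $R_{n,1}$ is the convex hull of the sample.

Massé (2004) and Arcones et al. (2006) studied the weak convergence of the empirical depth process. Their Gaussian limits hold on suitable sets on which the direction attaining the depth is unique. Brunel (2019) showed that the regions concentrate at the rate $n^{-1/2}$. These first order results describe the sample region through the population directions, so its faces are not visible in them. We ask how many directions the sample region actually uses, and in how many ways they meet. The answer is also the size of the output of any algorithm that lists the facets or the vertices of the region.

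For $k=1$ the question goes back to Rényi and Sulanke (1963). Let

$$W(t)=F\{x:HD(x,F)\le t\}\tag{1.2}$$

be the mass of the wet part; see Nagy et al. (2019) for its relation to floating bodies. For the uniform distribution on a convex body, Bárány and Larman (1988) and Bárány (1989) proved that the expected number of faces of each dimension of the convex hull has order $nW(1/n)$. Bárány et al. (2020) and Pafis (2026) relate the convex hull to the wet part for other distributions.

For larger $k$, Liu et al. (2019) give a worst case bound on the number of facets. Bárány and Steiger (1994) count the $k$-sets of a random sample, whether or not they contribute a face. Guo et al. (2022) and Calka and Quilan (2023) study layers spanned by sample points, which are different polytopes. The closest result in spirit is that of Groeneboom (2011): the concave majorant of an empirical distribution function has order $n^{1/3}$ vertices when the true one is smooth and strictly concave. His proof rests on a Markov property that is special to one parameter.

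We extend the theorem of Bárány and Larman, and that of Bárány, from the convex hull to depth regions. Let $\#_j$ denote the number of $j$-dimensional faces. We prove that, for every log-concave density, every $0\le j\le d-1$ and all $k_0(d)\le k\le n/3$,

$$\mathrm E\,\#_j(R_{n,k})\asymp k^{(d-1)/3}\,\frac nk\,W\Big(\frac kn\Big),\tag{1.3}$$

with constants depending only on $d$. Thus the distribution enters only through its wet part, and the effect of depth is a universal power of $k$. The population contours may have ridges and corners, where the minimizing direction is not unique.

Section 2 contains a deterministic bound on the number of faces of an infimum of affine functions. It uses the logarithmic Laplace transform in the manner of Klartag (2006), and is related to the counts of Macbeath regions in Arya et al. (2022).

Section 3 treats the near minimizers of a directional quantile process on the cube root scale of Kim and Pollard (1990). The tool is a change of measure that adds observations just behind a hyperplane. It was suggested by the use of Gaussian shifts and of the location of the maximum in Molchan (1999).

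Section 4 states the results on depth regions. The proofs are in Appendix A, and the required facts about log-concave densities are in Appendix B.

## 2 Faces of the infimum of a process

Throughout, $d\ge2$ and $m=d-1$. We write $B(w,r)$ for a closed ball and $\mathbb B$ for the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

Let $\Omega\subset\mathbb R^m$ be compact, let $q:\Omega\to\mathbb R$ be continuous, and put

$$G(y,w)=q(w)-w\cdot y.$$

Locally, a depth region is the set below the graph of $y\mapsto\min_wG(y,w)$, and its faces correspond to ties in this minimum. We say that $w\in\Omega$ is an *$h$-minimizer at $y$* if

$$G(y,v)\ge G(y,w)-2h\min(|v-w|,h)\quad\text{for all }v\in\Omega.\tag{2.1}$$

The next theorem reduces the counting of ties to a problem at a fixed $y$.

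**Theorem 2.1.** *Let $\Omega\subset B(0,b)$, let $\mathcal W\subset\Omega$ be finite, and let $0<2h\le\varrho\le1/2$. Let $T(y)$ be the number of $h$-minimizers at $y$ that belong to $\mathcal W$. Call a nonempty subset of $\mathcal W$ a tie if it has at most $d$ elements, all of which minimize $G(y_0,\cdot)$ over $\Omega$ for a common $y_0\in B(0,\varrho)$. Then the number of ties is at most*

$$Ch^{-m}\Big(\int_{|y|\le2\varrho}T(y)^{2d}\,dy\Big)^{1/2},$$

*where $C$ depends only on $d$ and $b$.*

## 3 Directional quantile processes

Write points of $\mathbb R^d$ as $\xi=(y,z)\in\mathbb R^m\times\mathbb R$. Let $\nu$ be a finite measure with density $g$, and put

$$H(w,s)=\{(y,z):z+w\cdot y\ge s\},\qquad\Psi(w,s)=\nu(H(w,s)).$$

Let $\Omega\subset\mathbb R^m$ be compact, and let $q_0:\Omega\to\mathbb R$ satisfy $\Psi(w,q_0(w))=1$. Given $b\ge8$, let $\mathcal A$ be the closed $1/b$-neighborhood of the graph of $q_0$, and let $U=\bigcup_{\theta\in\mathcal A}H(\theta)$. We use the following conditions.

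**(C1):** $\Omega\subset B(0,b)$, $|q_0|\le1/8$ on $\Omega$, and $g\ge1/b$ on $\mathbb B$.

**(C2):** $g(\xi)\le be^{-|\xi|/b}$ on $U$.

**(C3):** $\Psi$ is twice continuously differentiable on $\mathcal A$, with second derivatives bounded by $b$.

None of them asks for a unique minimizing direction or for nondegenerate curvature.

Let $k$ be a positive integer and $h=k^{-1/3}$. Let $\Pi$ be a Poisson process with intensity $k\nu$, and let $N$ be its counting measure. For $w\in\Omega$, let $q(w)$ be the $k$th largest value of $z+w\cdot y$ over $\Pi$ (taken to be $-\infty$ if there are fewer than $k$ points), truncated to $[q_0(w)-1/b,\,q_0(w)+1/b]$.

Put $\Omega^\circ=\{w:B(w,3h)\subset\Omega\}$. Let $\mathcal W$ be the set of $w\in\Omega^\circ$ for which the boundary of $H(w,q(w))$ contains $d$ points of $\Pi$. Define $G$ and $T$ as in Section 2. These objects depend only on the points of $\Pi$ in $U$.

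**Theorem 3.1.** *Assume* **(C1)**–**(C3)**, *and let $\eta=1/(16b)$. For every integer $p\ge1$ there are $C$ and $k_1$, depending only on $d,b,p$, such that*

$$\int_{|y|\le\eta}\mathrm E\,T(y)^p\,dy\le C\qquad\text{for }k\ge k_1.$$

The second theorem says that few facets have diameter much larger than $h$.

**Theorem 3.2.** *Assume* **(C1)**–**(C3)**. *For $w\in\Omega^\circ$, let $Y(w)$ be the set of $y\in\mathbb R^m$ for which $w$ minimizes $G(y,\cdot)$ over $\Omega$. Let $\mathcal Y_K$ be the union of the sets $Y(w)$ of diameter greater than $Kh$. Then, for $K\ge1$ and $k\ge k_1$,*

$$\mathrm E\min(1,\operatorname{vol}\mathcal Y_K)\le C(e^{-cK^2}+k^{-1}),$$

*where $c,C,k_1$ depend only on $d$ and $b$.*

## 4 Tukey halfspace depth regions

The following is the main result.

**Theorem 4.1.** *For every $d\ge2$ there are positive constants $c,C,k_0$ with the following property. If $F$ has a log-concave density on $\mathbb R^d$, $k_0\le k\le n/3$ and $0\le j\le d-1$, then*

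$$c\,k^{(d-1)/3}\,\frac nk\,W\Big(\frac kn\Big)\le\mathrm E\,\#_j(R_{n,k})\le C\,k^{(d-1)/3}\,\frac nk\,W\Big(\frac kn\Big).$$

The theorem can be stated without the wet part.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, with constants depending only on $d$,*

$$\mathrm E\,\#_j(R_{n,k})\asymp k^{(d-1)/3}\,\mathrm E\,\#_0(R_{\lfloor n/k\rfloor,1}).$$

**Corollary 4.2.** *For $k_0\le k\le n/3$ and $0\le j\le d-1$, with constants that may depend on $F$, the order of $\mathrm E\,\#_j(R_{n,k})$ is*

*(i) $k^{(d-1)/3}(n/k)^{(d-1)/(d+1)}$, if $F$ is uniform on a convex body with $C^2$ boundary of positive curvature;*

*(ii) $k^{(d-1)/3}(\log(n/k))^{d-1}$, if $F$ is uniform on a polytope;*

*(iii) $k^{(d-1)/3}(\log(n/k))^{(d-1)/2}$, if $F$ is a nondegenerate normal distribution.*

For a uniform sample from a disc, all the regions in this range therefore have the same expected order of edges, $n^{1/3}$, as the convex hull. For a ball in dimension $d\ge3$, the order increases with the depth.

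**Remark 4.1.** We do not treat $k<k_0$, and we do not obtain limiting constants. The bound $n/3$ is used because every log-concave distribution has a point of depth at least $1/e>1/3$. Regions near the median are not covered.

## Appendix A: Proofs

*Proof of Theorem 2.1.* Put $\varepsilon=h^2$ and $\Phi(y)=|y|^2/2-\min_wG(y,w)$. This function is convex. Let $\Phi^*$ be its Legendre transform, and put

$$e_y(v)=\Phi(y)+\Phi^*(v)-y\cdot v,\qquad P(y)=\{v:e_y(v)\le\varepsilon\}.$$

The function $e_y$ is convex and nonnegative, and it vanishes on the subdifferential $\partial\Phi(y)$. The set $P(y)$ is a convex body. For $|y|\le1$ it lies in a fixed ball $B(0,C)$, because $\Phi$ is Lipschitz on $B(0,2)$.

Let $\gamma_y$ be the probability measure on this ball with density proportional to $\exp(-e_y/\varepsilon)$. Its density is at most $e/\operatorname{vol}P(y)$, so $\det\operatorname{Cov}(\gamma_y)\ge c(\operatorname{vol}P(y))^2$. The mean of $\gamma_y$ is the gradient of a strictly convex function of $y$. It is therefore injective, takes values in $B(0,C)$, and has Jacobian matrix $\operatorname{Cov}(\gamma_y)/\varepsilon$. Hence

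$$\int_{|y|\le1}(\operatorname{vol}P(y))^2\,dy\le C\varepsilon^m.\tag{A.1}$$

Fix a tie and a corresponding $y_0$, and let

$$V=\{y:|(v-v')\cdot(y-y_0)|\le\varepsilon\text{ for all }v,v'\in P(y_0)\}.$$

By John's theorem, $\operatorname{vol}V\ge c\varepsilon^m/\operatorname{vol}P(y_0)$. For $y\in V$ and $v_0\in\partial\Phi(y_0)$,

$$\Phi(y)-\Phi(y_0)-v_0\cdot(y-y_0)=\sup_v\{(v-v_0)\cdot(y-y_0)-e_{y_0}(v)\}\le\varepsilon.\tag{A.2}$$

Indeed, the expression in braces is at most $\varepsilon$ for $v\in P(y_0)$. For other $v$ it is at most $0$, because $v_0+\varepsilon(v-v_0)/e_{y_0}(v)\in P(y_0)$.

If $w$ belongs to the tie, we may take $v_0=y_0+w$. The left side of (A.2) is then $|y-y_0|^2/2+G(y,w)-\min_vG(y,v)$. So $|y-y_0|\le2h$ and $G(y,w)\le\min_vG(y,v)+h^2$. Since also $G(y,v)-G(y,w)\ge-|y-y_0||v-w|$, the point $w$ is an $h$-minimizer at every $y\in V$.

By (A.2), $e_y\le3\varepsilon$ on $P(y_0)$ for $y\in V$. Convexity gives $\operatorname{vol}P(y)\ge3^{-m}\operatorname{vol}P(y_0)$, and so $\int_V\operatorname{vol}P(y)\,dy\ge c\varepsilon^m$. Summing over the ties, we find that their number is at most

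$$C\varepsilon^{-m}\int_{|y|\le2\varrho}T(y)^d\operatorname{vol}P(y)\,dy.$$

The Cauchy–Schwarz inequality and (A.1) finish the proof. □

**Regular samples.** Assume **(C1)**–**(C3)**. Until the end of the proof of Theorem 3.1, constants may depend on $d$, $b$ and the other fixed parameters, and $k$ is large in terms of these. Put $\ell=(\log k)^{2/3}$. A quantity is *negligible* if it is $O(k^{-a})$ for every $a$.

The conditions give $\nu(U)\le C$, and $-\partial_s\Psi\asymp1$ on $\mathcal A$. They also show that the union of the sets $H(\theta)\triangle H(\theta')$, over $\theta'\in\mathcal A\cap B(\theta,r)$, has $\nu$-mass at most $Cr$ for each $\theta\in\mathcal A$. By the implicit function theorem, $q_0$ and

$$a(w)=-\partial_s\Psi(w,q_0(w)),\qquad\beta(w)=\nabla_w\Psi(w,q_0(w))/a(w)$$

are Lipschitz on $\Omega$.

We use the following standard bound. Consider a class of indicators of halfspaces, or of differences of two such indicators. Suppose that, on the support of a Poisson process, they vanish outside a set with at most $\lambda$ expected points. Then

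$$\Pr\{\text{some centered sum over the process exceeds }x\sqrt\lambda\text{ in modulus}\}\le Ce^{-cx^2},\quad0<x\le\sqrt\lambda.\tag{A.3}$$

To see this, condition on the number of points in that set and apply the exponential inequality for bounded VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.9).

Let $Z(\theta)=N(H(\theta))-k\Psi(\theta)$. Call $\Pi$ *regular* if no hyperplane contains more than $d$ of its points, its points in $U$ have norm at most $\ell^3$, and for all $\theta,\theta'\in\mathcal A$,

$$|Z(\theta)|\le C\ell\sqrt k,\qquad|Z(\theta)-Z(\theta')|\le C\ell\sqrt{k|\theta-\theta'|}+C\ell^2.$$

Apply (A.3), with $x=\ell$, to polynomially many balls in $\mathcal A$ of dyadic radii at least $\ell^2/k$. Together with **(C2)**, this shows that $\Pi$ fails to be regular with negligible probability. For regular $\Pi$ and $v,v'\in\Omega$, a comparison of counts gives

$$|q(v)-q_0(v)|\le C\ell/\sqrt k,\qquad|q(v)-q(v')|\le C(|v-v'|+\ell^2/k).\tag{A.4}$$

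In the same way, adding $J\le\sqrt k$ points to a regular $\Pi$ raises $q$ by at most $C(J+\ell^2)/k$.

A *cube of scale $r$* is a half-open dyadic cube in $\mathbb R^m$ with side in $(r/2,r]$. For a cube $Q$ of scale $h$ that meets $\Omega$, put

$$\Xi(Q)=1+(kh)^{-1/2}\sup|Z(\theta)-Z(\theta')|.$$

Here $\theta,\theta'$ range over the $Ch$-neighborhood of the graph of $q_0$ over $Q\cap\Omega$. The constant is chosen so that, for regular $\Pi$ and $w\in Q\cap\Omega$, this neighborhood contains $(w,q(w)-h)$ and all $(v,q(v))$ with $|v-w|\le2h$. Write $\Xi(w)=\Xi(Q)$ for $w\in Q$. For regular $\Pi$ we have $\Xi\le C\ell$, and by (A.3),

$$\Pr\{\Xi(Q)\ge K,\ \Pi\text{ regular}\}\le Ce^{-cK^2},\qquad K\ge1.\tag{A.5}$$

Finally, let $\Gamma$ be a maximal $1/k$-separated subset of $\Omega$.

**Lemma A.1.** *Let $\Pi$ be regular, $B(w,2h)\subset\Omega$ and $y\in\mathbb R^m$. If $G(y,v)\ge G(y,w)-3h^2$ for all $v\in\Gamma$, then $|y-\beta(w)|\le C\Xi(w)h$.*

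*Let $\mathcal X_K$ be the set of $y$ for which there is such a $w$ with $\Xi(w)\ge K$. Then $\mathrm E[\operatorname{vol}\mathcal X_K;\ \Pi\text{ regular}]\le Ce^{-cK^2}$.*

*Proof.* Let $|v-w|\le2h$. The halfspaces $H(v,q(v))$ and $H(w,q(w))$ both contain between $k$ and $k+d$ points. Since $\sqrt{kh}/k=h^2$, their $\nu$-masses differ by at most $C\Xi(w)h^2$. Taylor's formula and (A.4) give

$$G(y,v)-G(y,w)=(\beta(w)-y)\cdot(v-w)+O(\Xi(w)h^2).$$

The first claim follows on taking $v\in\Gamma$ within $1/k$ of $w+h(y-\beta(w))/|y-\beta(w)|$.

As $\beta$ is Lipschitz, $\operatorname{vol}\mathcal X_K\le\sum_Q(C\Xi(Q)h)^mI\{\Xi(Q)\ge K\}$. The sum has $O(h^{-m})$ terms, so (A.5) gives the second claim. □

*Proof of Theorem 3.2.* For regular $\Pi$, Lemma A.1 bounds the diameter of $Y(w)$ by $C\Xi(w)h$. Hence $\mathcal Y_K\subset\mathcal X_{cK}$, and the lemma applies again. □

**Adding points.** Fix $\gamma_0>0$, and let $r$ be a scale such that $\tau=kr$ lies in $[k^{\gamma_0},k^{2/3}]$. Put $\sigma=\tau^{-1/2}$. Let $A$ be either a fixed constant $A\ge1$ or $A=\tau^{-1/16}$.

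Given $w\in\Omega$, let $S=H(w,q(w)-r)\setminus H(w,q(w))$ if $|q(w)-q_0(w)|\le1/(2b)$, and let $S=\emptyset$ otherwise. Form $\tilde\Pi$ by adding to $\Pi$ a conditionally independent Poisson process with intensity $A\sigma k\nu$ on $S$. A tilde marks quantities computed from $\tilde\Pi$. We have $\tilde q\ge q$ and $\tilde q(w)=q(w)$.

Given the $k$ highest points in direction $w$, the remaining points of $\Pi$ form a Poisson process below them. So the law of $\tilde\Pi$ has, with respect to the law of $\Pi$, the density

$$\Lambda_w=(1+A\sigma)^{N(S)}e^{-A\sigma k\nu(S)}\le\exp\{A\sigma(N(S)-k\nu(S))\}.\tag{A.6}$$

**Lemma A.2.** *Given a regular $\Pi$, the following hold outside an event of negligible probability. The number $J$ of added points is at most $CA\sqrt\tau$. The increment $\delta=\tilde q-q$ satisfies, for all $v,v'\in\Omega$,*

$$|\delta(v)-\delta(v')|\le CA\sigma\min(|v-v'|,r)+O(\ell\tau^{1/4}/k).\tag{A.7}$$

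*If $|y|\le\eta$ and $|G(y,v)-G(y,w)|\le\eta|v-w|$, then*

$$\delta(v)\ge cA\sigma\min(|v-w|,r)-O(\ell\tau^{1/4}/k).\tag{A.8}$$

*Here $c,C$ do not depend on $A$. The $O$-terms may depend on $A$ when it is a fixed constant.*

*Proof.* By (A.3), we may assume that $J\le CA\sqrt\tau$ and that the number of added points in every halfspace is within $O(\ell\tau^{1/4})$ of its conditional mean. Then $k\delta\le CA\sqrt\tau$.

Up to an error $O(d)$, the number of old points in $H(v,q(v))\setminus H(v,\tilde q(v))$ equals the number of added points in $H(v,\tilde q(v))$. By regularity, (A.4) and **(C3)**, the first number is $ka(v)\delta(v)+O(\ell\tau^{1/4})$. The second is $A\sigma k\nu(S\cap H(v,q(v)))+O(\ell\tau^{1/4})$, since $A\sigma k\delta=O(1)$. Thus

$$\delta(v)=\varphi(v)+O(\ell\tau^{1/4}/k),\qquad\varphi(v)=A\sigma\,\nu(S\cap H(v,q(v)))/a(v).$$

We have $0\le\varphi\le CA\sigma r$. By (A.4), $|\varphi(v)-\varphi(v')|\le CA\sigma(|v-v'|+\ell^2/k)$. This proves (A.7).

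A point $(y',z)$ of $S$ with $z+w\cdot y'=q(w)-\zeta$ belongs to $H(v,q(v))$ exactly when

$$\zeta\le(v-w)\cdot(y'-y)-(G(y,v)-G(y,w)).$$

Under the hypotheses of (A.8), this holds whenever $|y'|\le4\eta$, $(v-w)\cdot y'\ge3\eta|v-w|$ and $0<\zeta\le\min(\eta|v-w|,r)$. These points lie in $\mathbb B$, so they have $\nu$-mass at least $c\min(|v-w|,r)$. This proves (A.8). □

Keep the scale $r$, and put $\hat r=r\tau^{-1/8}$. Note that $\sigma\hat r=\tau^{3/8}/k$ is of larger order than the errors in Lemma A.2.

Fix $|y|\le\eta$ and $\Gamma'\subset\Gamma$, and write $G(v)$ for $G(y,v)$. Call $w\in\Gamma'$ an *$L$-minimum* if

$$G(v)\ge G(w)-L\sigma\big(\min(|v-w|,r)+\hat r\big)\quad\text{for all }v\in\Gamma'.$$

Let $M(L,K)$ be the number of cubes of scale $\hat r$ that contain an $L$-minimum. When $r=h$, we count only the cubes on which $\Xi\le K$. When $r<h$, there is no such restriction.

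**Lemma A.3.** *For fixed $L$ and $p$, we have $\mathrm E\,M(L,K)^p\le Ce^{CK}$, uniformly in $y$ and $\Gamma'$. This holds for all $K\ge1$ when $r=h$, and for all $K\ge\ell$ when $r<h$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. The *leader* of a cube is the point of $\Gamma'$ in it at which $G$ is smallest, with ties broken by a fixed order. Let $\mathcal D$ be the set of leaders within distance $\hat r$ of the first minimizer of $G$ over $\Gamma'$. Then $|\mathcal D|\le C$.

Suppose that $\Pi$ is regular and that $w$ is the leader of a counted cube. Then $w$ is an $L_0$-minimum, with $L_0=(1+\sqrt m)L$. Add points at $w$, with a constant $A$ that is large compared with $L_0$. When the conclusions of Lemma A.2 hold, there are three consequences.

First, $w\in\tilde{\mathcal D}$. It is still a leader, because $\tilde G\ge G$ with equality at $w$. Let $v\in\Gamma'$ and $|v-w|\ge\hat r$. If $G(v)-G(w)>\eta|v-w|$, then $\tilde G(v)>\tilde G(w)$. Otherwise (A.8) applies, since $L_0\sigma\to0$, and

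$$\tilde G(v)-\tilde G(w)\ge(cA-2L_0)\sigma\min(|v-w|,r)-o(\sigma\hat r)>0.$$

Second, $M(L,K)\le\tilde M(L_1,K_1)$, with $L_1=L+CA$ and $K_1=K+CA$. Indeed, by (A.7) every $L$-minimum becomes an $L_1$-minimum. When $r=h$, $\Xi$ increases by at most $J/\sqrt\tau$.

Third, $\tilde\Lambda_w\le e^{CK}$. This follows from (A.6), because $\tilde N(S)-k\nu(S)\le CK\sqrt\tau+J$.

All the counts are at most $|\Gamma|\le Ck^m$, so the exceptional events contribute negligible amounts. Apart from these, the change of measure (A.6) gives

$$\begin{aligned}\mathrm E\,M(L,K)^p&=\sum_{w\in\Gamma'}\mathrm E\big[M(L,K)^{p-1};\ w\text{ leads a counted cube}\big]\\&\le\sum_{w\in\Gamma'}\mathrm E\big[\Lambda_wM(L_1,K_1)^{p-1};\ w\in\mathcal D,\ \Lambda_w\le e^{CK}\big]\\&\le Ce^{CK}\,\mathrm E\,M(L_1,K_1)^{p-1}.\end{aligned}$$

This completes the induction. □

*Proof of Theorem 3.1.* Define scales by $r_0=h$ and $r_{i+1}=\hat r_i$, so that $kr_i=k^{(2/3)(7/8)^i}$. For $|y|\le\eta$, let $\mathcal B=\mathcal B(y)$ be the set of $w\in\Gamma$ such that $B(w,2h)\subset\Omega$ and

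$$G(y,v)\ge G(y,w)-2h\min(|v-w|,h)-\ell^3/k\quad\text{for all }v\in\Gamma.$$

For $w\in\Omega$, let $\bar w$ be a nearest point of $\Gamma$. If $\Pi$ is regular and $w$ is counted by $T(y)$, then $\bar w\in\mathcal B$ by (A.4).

*Step 1: the coarse count.* Let $M_0(y)$ be the number of cubes of scale $r_1$ that meet $\mathcal B(y)$. At the scale $r=h$ we have $\sigma=h$, and the points of $\mathcal B$ are $2$-minima of $\Gamma$. If the largest value of $\Xi$ on $\mathcal B(y)$ lies in $[K,K+1)$, then $M_0(y)\le M(2,K+1)$ and $y\in\mathcal X_K$. The Cauchy–Schwarz inequality, Lemma A.3 and Lemma A.1 give

$$\int_{|y|\le\eta}\mathrm E[M_0(y)^p;\ \Pi\text{ regular}]\,dy\le\sum_{K\ge1}(Ce^{CK})^{1/2}(Ce^{-cK^2})^{1/2}\le C.\tag{A.9}$$

*Step 2: a rough bound at the finest scale.* We claim that, for all $p$ and $\varepsilon>0$, uniformly in $y$,

$$\mathrm E|\mathcal B|^p\le Ck^\varepsilon,\qquad\mathrm E\,T(y)^p\le Ck^\varepsilon.\tag{A.10}$$

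For regular $\Pi$ we have $M_0\le M(2,C\ell)$. So each moment of $M_0$ is at most $e^{C\ell}=k^{o(1)}$.

Let $i\ge1$, and let $Q$ be a cube of scale $r_i$. The points of $\mathcal B\cap Q$ are $2\sqrt m$-minima of $\Gamma\cap Q$ at the scale $r_i$. By Lemma A.3, the number of cubes of scale $r_{i+1}$ that meet $\mathcal B\cap Q$ has every moment $k^{o(1)}$. There are polynomially many $Q$. By using a high moment, we see that the same is true of the maximum over $Q$.

Multiply these bounds for $i<i_0$. A cube of scale $r_{i_0}$ contains at most $C(kr_{i_0})^m$ points of $\Gamma$. Taking $i_0$ large but fixed proves the first claim.

If $\Pi$ is regular and $w\in\mathcal W$, the $d$ points on the boundary of $H(w,q(w))$ lie within $C\ell^3/k$ of the boundary of $H(\bar w,q(\bar w))$. That slab contains at most $C\ell^3$ points. So $T(y)\le C\ell^{3d}|\mathcal B|$. For any $\Pi$ we have $T(y)\le N(U)^d$, so irregular samples contribute a negligible amount. This proves (A.10).

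*Step 3: pairs at intermediate distances.* Let $\gamma=1/(50d)$, and let $I$ be the first index with $kr_I\le k^\gamma$. Fix $1\le i<I$. Call $w\in\mathcal B$ *crowded* if some $v\in\mathcal B$ satisfies

$$r_{i+1}\le|v-w|\le\sqrt m\,r_i.\tag{A.11}$$

Suppose that $\Pi$ is regular and $w\in\mathcal B$. Add points at $w$, at the scale $r_i$, with $A=\tau^{-1/16}$. Then $w\in\tilde{\mathcal B}$, because $\tilde G\ge G$ with equality at $w$.

Since $\tau\le k^{7/12}$, the slope $A\sigma=\tau^{-9/16}\ge k^{-63/192}$ is of larger order than $h$. Also $A\sigma r_{i+1}=\tau^{5/16}/k$ is of larger order than $\ell^3\tau^{1/4}/k$. Let $v\in\Gamma$ satisfy (A.11). Either $G(v)-G(w)>\eta|v-w|$, or (A.8) applies. In both cases

$$\tilde G(v)-\tilde G(w)>2h|v-w|+\ell^3/k,$$

so $v\notin\tilde{\mathcal B}$. Thus, outside an event of negligible probability, $w$ is not crowded in $\tilde\Pi$. Moreover, $\tilde\Lambda_w\le e^{CA\ell}\le1+k^{-c}$. Hence, up to a negligible term,

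$$\Pr\{w\in\mathcal B\}\le(1+k^{-c})\Pr\{w\in\mathcal B,\ w\text{ not crowded}\}.$$

Sum over $w$ and use (A.10). It follows that the expected number of crowded points is at most $k^{-c}$, with a new $c>0$.

*Step 4: very close pairs.* We bound the probability that $\Pi$ is regular and that $T(y)$ counts distinct $w,w'$ with $|w-w'|\le2r_I$. The two hyperplanes are spanned by $e\le2d$ points of $\Pi$ in $U$, of norm at most $\ell^3$. Their heights above $y$ are $G(y,w)$ and $G(y,w')$. By (2.1), these heights differ by at most $4hr_I$.

By the multivariate Mecke formula (Last and Penrose, 2018, Theorem 4.4), the expected number of such $e$-tuples is obtained by adding $e$ fixed points to $\Pi$ and integrating them against $(k\nu)^{\otimes e}$. In this integral, irregular $\Pi$ contribute a negligible amount. For regular $\Pi$, the added points change $q$ by $O(\ell^2/k)$. So $\bar w$ belongs to the set $\mathcal B$ of $\Pi$ itself, and all $e$ points lie within $C\ell^3r_I$ of the boundary of $H(\bar w,q(\bar w))$. Given $\Pi$ and $\bar w$, these positions have total weight at most $\ell^C(kr_I)^{2d}$.

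We now use the condition on the heights. Let $(y_i,z_i)$, $0\le i\le m$, span the second hyperplane, with $(y_0,z_0)$ not on the first. The height of the second hyperplane above $y$ is $\sum_i\lambda_iz_i$, where the $\lambda_i$ are the barycentric coordinates of $y$ with respect to the $y_i$. We have

$$|\lambda_0|\ge\ell^{-C}|\det(y_1-y,\dots,y_m-y)|.$$

The tuples $(y_1,\dots,y_m)$ of norm at most $\ell^3$ with determinant at most $h^{1/2}$ in modulus have volume at most $\ell^Ch^{1/4}$. For the other tuples, $z_0$ is confined to an interval of length $\ell^Ch^{1/2}r_I$, given all the remaining coordinates. Since $g\le b$ on $U$, the required probability is at most

$$\ell^C(kr_I)^{2d}h^{1/4}\,\mathrm E|\mathcal B|\le k^{1/25-1/12+o(1)},$$

up to a negligible term.

*Step 5: conclusion.* Suppose that $\Pi$ is regular, that there is no crowded point for any $1\le i<I$, and that there is no pair as in Step 4. Then distinct $w$ counted by $T(y)$ have their points $\bar w$ in distinct cubes of scale $r_1$. So $T(y)\le M_0(y)$.

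The complementary event has probability at most $Ck^{-c}$. By (A.10) and the Cauchy–Schwarz inequality, its contribution to $\mathrm E\,T(y)^p$ tends to zero, uniformly in $y$. The theorem now follows from (A.9). □

*Proof of Theorem 4.1.* From now on, constants depend only on $d$. Put $t=k/n$, $D(x)=HD(x,F)$ and $R=R_{n,k}$. The letter $N$ now counts the observations. We use the notation of Appendix B.

*Step 1: reductions.* We may assume that $F$ is the convolution of a log-concave distribution with a nondegenerate normal distribution. Indeed, a general $F$ is a limit in total variation of such distributions $F^{(i)}$. For fixed $n$, the expected face numbers converge, and the depths converge uniformly. By (B.3),

$$W^{(i)}(t)\asymp W^{(i)}(t/2)\le W(t)+o(1),\qquad W^{(i)}(t)\asymp W^{(i)}(2t)\ge W(t)-o(1).$$

So the inequalities pass to the limit.

The region $R$ is the intersection of the convex hulls of all subsamples of size $n-k+1$. Call a closed halfspace a *constraint* if its boundary passes through $d$ observations and its interior contains at most $k-1$ observations. Almost surely, $R$ is the complement of the union of the interiors of the constraints. Hence every face of dimension at most $d-1$ is the intersection of $R$ with the boundaries of between one and $d$ constraints.

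A constraint whose boundary meets $R$ is called *active*. It contains between $k$ and $k+d$ observations, and its boundary lies at the $k$th largest projection in its normal direction.

Fix a small constant $\varrho>0$, and then take $k_0$ large. The *cell* of $x$ is $x+\varrho\mathcal E(x)$. Let $Y_x$ be the number of faces of dimension at most $d-1$ that meet this cell. Put $\Theta=\max(D(x)/t,\,t/D(x))$.

*Step 2: a crude bound.* Let $u_i=2^{i+2}\max(D(x),t)$ for $i\ge0$. By Lemma B.2, the probability that some constraint in $\mathcal G_x$ has $F$-mass above $u_i$ is at most $C(2^i\Theta)^Ce^{-c2^ik}$.

If there is no such constraint, then $Y_x\le C(1+N(U_i))^{d^2}$, where $U_i$ is the union of the halfspaces in $\mathcal G_x$ of mass at most $u_i$. The same lemma gives $nF(U_i)\le C(2^ik\Theta)^C$. Summing over $i$, with the Cauchy–Schwarz inequality, we obtain

$$\mathrm E\,Y_x^2\le C(k\Theta)^C.\tag{A.12}$$

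*Step 3: cells away from the contour.* Let $D(x)\le0.999\,t$. Translate a halfspace attaining $D(x)$ so that it contains the cell. By (B.2), the translate has mass at most $(1+C\varrho)D(x)$. If $Y_x>0$, it contains at least $k$ observations. By Chernoff's bound, this has probability at most $\Theta^{-ck}$.

Let $D(x)\ge1.001\,t$. By Lemma B.1(i), every halfspace that meets the cell has mass at least $(1-C\varrho)D(x)$. By Lemma B.2, $\Pr\{Y_x>0\}\le Ce^{-ck\Theta}\le C\Theta^{-ck}$.

Combine these bounds with (A.12). For any prescribed constant $C_1$, and $k_0$ large enough,

$$\mathrm E\,Y_x\le C\Theta^{-C_1}\qquad\text{if }|D(x)/t-1|\ge10^{-3}.\tag{A.13}$$

*Step 4: upper bound near the contour.* Let $|D(x)/t-1|\le10^{-3}$. Work in $x$-coordinates with $\nu=F/t$, and take $\Omega$ and $b$ from Lemma B.4. We require $\varrho\le\min(\varrho_0,\eta/2)$. Define $q,\mathcal W,T$ and $\mathcal Y_K$ from the sample as in Section 3.

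The law of the observations in $U$ has, with respect to the law of the Poisson process of intensity $nF=k\nu$ on $U$, a density bounded by

$$\max_i\frac{\Pr\{\mathrm{Poisson}(n(1-F(U)))=i\}}{\Pr\{\mathrm{Poisson}(n)=n\}}\le\frac C{\sqrt{1-F(U)}}\le C.$$

So Theorems 3.1 and 3.2 also hold for the sample.

For a small constant $\alpha$, let $E_0$ be the event that

$$|N(H)-k\nu(H)|\le\alpha k\max(\nu(H),1)\quad\text{for all }H\in\mathcal G_x.$$

By Lemma B.2, its complement has probability at most $Ce^{-ck}$. On $E_0$, the truncation in the definition of $q$ has no effect. By Lemma B.4, every constraint whose boundary meets $R\cap\varrho\mathbb B$ is then of the form $H(w,q(w))$ with $w\in\mathcal W$.

A point $(y,z)$ of $R$ satisfies $z\le G(y,v)$ for all $v\in\Omega$, with equality for the constraints whose boundaries contain it. So, on $E_0$, distinct faces that meet the cell give distinct ties in the sense of Theorem 2.1. That theorem, Jensen's inequality and Theorem 3.1 with $p=2d$ bound $\mathrm E[Y_x;E_0]$ by $Ch^{-m}$. On the complement of $E_0$ we use (A.12). Therefore

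$$\mathrm E\,Y_x\le Ck^{m/3}\qquad\text{if }|D(x)/t-1|\le10^{-3}.\tag{A.14}$$

*Step 5: lower bound near the contour.* Let $(1-c_1)t\le D(x)\le t$, where $c_1$ is small compared with $\varrho$. By Lemma B.3(i) and Lemma B.1(i), there is a constant $0<\varrho'\le\varrho/4$ with the following property: $D\ge(1+c\varrho)t$ on $B((0,-\varrho/2),\varrho')$, and $D\le(1-c\varrho)t$ on $B((0,\varrho/2),\varrho')$.

Take $\alpha$ small enough. On $E_0$, the first ball lies in $R$ and the second misses $R$. So above each $|y|\le\varrho'$ there is a point of a facet of $R$ in $\frac34\varrho\mathbb B$. This facet belongs to an active constraint $H(w,q(w))$ with $w\in\Omega^\circ$, and its projection on $\mathbb R^m$ lies in $Y(w)$. Unless $y\in\mathcal Y_K$, the facet has diameter at most $CKh$, and hence lies in the cell.

By Theorem 3.2, we can fix $K$ so that, with probability at least $1/2$, $E_0$ holds and $\mathcal Y_K$ covers at most half of $B(0,\varrho')$. The other half contains at least $ch^{-m}$ points that are $3CKh$ apart. Their facets are pairwise disjoint, and each facet has a face of dimension $j$. Thus the expected number of $j$-faces contained in the cell is at least $ck^{m/3}$.

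*Step 6: summation.* Choose one point in each $j$-face and apply Lemma B.1(iii). By (A.13), (A.14) and (B.3), with $C_1$ large,

$$\mathrm E\,\#_j(R)\le C\int\mathrm E\,Y_x\,\frac{dF(x)}{D(x)}\le Ck^{m/3}\sum_{i\in\mathbb Z}2^{-C_1|i|}\frac{W(2^{i+1}t)}{2^it}\le Ck^{m/3}\frac{W(t)}t.$$

By Step 5 and Lemma B.3(ii),

$$\mathrm E\,\#_j(R)\ge ck^{m/3}\,\frac{W(t)-W((1-c_1)t)}t\ge ck^{m/3}\frac{W(t)}t.\qquad\square$$

*Proof of Corollary 4.1.* As above, we may assume that $F$ is smoothed. Let $n'=\lfloor n/k\rfloor$. By the identity of Efron (1965),

$$\mathrm E\,\#_0(R_{n',1})=n'\int\Pr\{x\notin R_{n'-1,1}\}\,dF(x).$$

The probability is at least $(1-D(x))^{n'-1}$. By Lemma B.2, it is at most $Ce^{-cn'D(x)}$. By (B.3), the right side has order $n'W(1/n')\asymp W(t)/t$. Apply Theorem 4.1. □

*Proof of Corollary 4.2.* In cases (i) and (ii), $W(t)$ has order $t^{2/(d+1)}$ and $t(\log(1/t))^{d-1}$, respectively (Bárány and Larman, 1988). For the standard normal distribution, let $z_t$ be the upper $t$-quantile of a coordinate. Then $W(t)=F\{|x|\ge z_t\}\asymp tz_t^{d-1}$, and $z_t^2\asymp\log(1/t)$ for $t\le1/3$. The general normal case follows by affine invariance. □

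## Appendix B: Local coordinates for log-concave densities

The first three lemmas adapt familiar facts about the regions of Macbeath (1952) and about wet parts (Bárány and Larman, 1988) to log-concave densities. We include proofs for completeness; see Pafis (2026) for related results.

Let $F$ be a log-concave distribution convolved with a nondegenerate normal distribution. Its density $f$ is positive, smooth and log-concave, and $f$ and $\nabla f$ decay exponentially. Constants depend only on $d$.

Let $o$ be the centroid of $F$. We use two known inequalities: $D(o)\ge1/e$ (Lovász and Vempala, 2007, Lemma 5.12) and $f(o)\ge e^{-d}\max f$ (Fradelizi, 1997).

The set
$$\mathcal M(x)=\{\xi:f(x+\xi)\ge f(x)/2,\ f(x-\xi)\ge f(x)/2\}$$
is a symmetric convex body. Its John ellipsoid $\mathcal E(x)$ satisfies $\mathcal E(x)\subset\mathcal M(x)\subset\sqrt d\,\mathcal E(x)$.

By *$x$-coordinates* we mean affine coordinates in which $x=0$, $\mathcal E(x)=\mathbb B$, and $o$ lies on the nonpositive $z$-axis. In these coordinates let $g_x=f/f(x)$, and let $\nu_x$ be the measure with density $g_x$; it is a multiple of $F$. Let $\mathcal G_x$ be the class of closed halfspaces whose boundary meets $\frac12\mathbb B$.

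**Lemma B.1.** *(i) On $\mathbb B$ we have $1/2\le g_x\le2$. Moreover $\nu_x\asymp F/D(x)$. The function $\log D$ is concave, and it is $C$-Lipschitz on $\frac12\mathbb B$.*

*(ii) Let $H=\{u\cdot\xi\ge s\}\in\mathcal G_x$, with $|u|=1$ and $\nu_x(H)\le L$, where $L\ge1$. Then*

$$g_x(\xi)\le(CL)^{16}e^{-|\xi|/(CL)}\quad\text{whenever }u\cdot\xi\ge-1-|\xi|/(CL).\tag{B.1}$$

*(iii) For $0<\varrho\le1/2$ and every finite set $P$, with constants that also depend on $\varrho$,*

$$|P|\asymp\int|P\cap(x+\varrho\mathcal E(x))|\,\frac{dF(x)}{D(x)}.$$

*Proof.* (i) We have $g_x\ge1/2$ on $\mathbb B$ and $g_x(0)=1$. Log-concavity then gives $g_x(\xi)\le2^{|\xi|}$ everywhere. Points of $\frac34\mathbb B$ have $\nu_x$-depth at least $c$.

Let $r=2(d+1)\sqrt d$, and let $\Sigma$ be the set of unit vectors $\theta$ with $g_x(r\theta)\ge1/2$. Suppose that $0$ is a convex combination of points of $\Sigma$. By Carathéodory's theorem, one of them, $\theta$, may be taken to have weight at least $1/(d+1)$. Then $r\theta/(d+1)\in\mathcal M(x)$, which is impossible.

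So some closed halfspace with $0$ on its boundary misses $\Sigma$. On this halfspace, $g_x(\xi)\le2^{-|\xi|/r}$ for $|\xi|\ge r$. Hence the $\nu_x$-depth of $0$ is at most $C$, which gives $\nu_x\asymp F/D(x)$.

By Prékopa's theorem, $D$ is an infimum of log-concave functions. The concave function $\log(D/D(x))$ is bounded below on $\frac34\mathbb B$ and vanishes at $0$. It is therefore bounded there, and Lipschitz on $\frac12\mathbb B$.

(ii) Let $B'=B(7u/8,1/8)$. Suppose that $0<\lambda\le1/8$ and $\lambda u\cdot\xi\ge-1/8$. For $0\le\lambda'\le\lambda$, the ball $(1-\lambda')B'+\lambda'\xi$ lies in $H$, and $g_x\ge g_x(\xi)^{\lambda'}/2$ on it. This has two consequences. First, $g_x(\xi)^\lambda\le CL$. Second, if $g_x(\xi)^\lambda\ge1/2$, then the volume of the union of these balls is at most $4L$, so $\lambda|\xi|\le C_2L$.

Put $r=32C_2L$. For $u\cdot\xi\ge-1-|\xi|/r$, take $\lambda=\min(1,r/|\xi|)/16$. We get $g_x(\xi)\le(CL)^{16}$ if $|\xi|\le r$, and $g_x(\xi)\le2^{-16|\xi|/r}$ if $|\xi|>r$.

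(iii) Let $p\in x+\frac12\mathcal E(x)$. Then $f(p)\asymp f(x)$ and $D(p)\asymp D(x)$. For $\xi\in\frac12\mathcal M(x)$ we have $f(p\pm\xi)\ge f(p)/4$. So $\frac14\mathcal M(x)\subset\mathcal M(p)$, and $\mathcal E(x)\subset4\sqrt d\,\mathcal E(p)$.

Apply this in both directions. The set $\{x:p\in x+\varrho\mathcal E(x)\}$ contains $p+c\varrho\mathcal E(p)$ and is contained in $p+C\mathcal E(p)$. On it, by (i), $f/D\asymp1/\operatorname{vol}\mathcal E(p)$. Sum over $p\in P$. □

Let $H$ be as in (ii), and let $\varepsilon\le c/L$. The halfspaces with parameters within $\varepsilon$ of $(u,s)$ differ from $H$ only inside the set $\{|u\cdot\xi-s|\le\varepsilon(1+|\xi|)\}$. By (B.1),

$$\nu_x\{\xi:|u\cdot\xi-s|\le\varepsilon(1+|\xi|)\}\le(CL)^C\varepsilon.\tag{B.2}$$

**Lemma B.2.** *Let $u\ge D(x)/2$ and $0<\alpha<1$. The union of the halfspaces in $\mathcal G_x$ with $F$-mass at most $u$ has $F$-mass at most $Cu(u/D(x))^C$. Outside an event of probability at most $C_\alpha(u/D(x))^Ce^{-c_\alpha nu}$, a sample of size $n$ satisfies*

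$$|N(H)-nF(H)|\le\alpha n\max(F(H),u)\quad\text{for all }H\in\mathcal G_x.$$

*Proof.* By (B.2), the halfspaces in $\mathcal G_x$ of mass at most $2^iu$ are covered by at most $C_\alpha(2^iu/D(x))^C$ brackets $H^-\subset H\subset H^+$ with $F(H^+\setminus H^-)\le\alpha u/8$. The case $i=0$, $\alpha=1/2$ gives the first claim.

For the second, we may assume that $nu\ge1$. Apply Chernoff's bound, with deviation $\alpha n2^iu/8$, to the ends of the brackets at level $i$. Each fails with probability at most $2e^{-c_\alpha n2^iu}$. Sum over the brackets and over $i\ge0$. □

**Lemma B.3.** *(i) Let $D(x)\le0.36$. In $x$-coordinates there is $z_0\in[c,C]$ such that $D(0,-z_0)\ge1.02\,D(x)$ and $g_x(0,-z_0)\ge e^{-d}$. For $0\le z\le z_0$,*

$$D(0,-z)\ge e^{cz}D(x),\qquad D(0,z)\le e^{-cz}D(x).$$

*(ii) For $0<t'\le t\le0.36$, we have $(t/t')^c\le W(t)/W(t')\le(t/t')^C$. For all $t>0$,*

$$W(2t)\le CW(t).\tag{B.3}$$

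*Proof.* (i) Write $o=(0,-\rho)$. Since $D(o)\ge1.02\,D(x)$, Lemma B.1(i) gives $\rho\ge c$. Also $g_x\ge e^{-d}$ on the segment from $0$ to $o$.

If $g_x(\xi)\ge e^{-d}$, then $g_x\ge e^{-d}$ on $[\xi/4,3\xi/4]+\frac14\mathbb B$. This set is symmetric about $\xi/2$, so $\xi/2$ has $\nu_x$-depth at least $c|\xi|$. Hence there is a constant $\rho_0$ such that $D(\xi/2)\ge2D(x)$ whenever $|\xi|=\rho_0$ and $g_x(\xi)\ge e^{-d}$.

Take $z_0=\rho_0/2$ if $\rho\ge\rho_0$, and $z_0=\rho$ otherwise. The displayed inequalities follow from the concavity of $\log D$. We also note that $g_x(0,\rho_0)<e^{-d}$, since $D(0,\rho_0/2)\le D(x)$.

(ii) In polar coordinates about $o$, the measure $F$ induces on the ray through $x$ a density proportional to $(\rho+z)^{d-1}g_x(0,z)$. We have $\rho\ge c$, $g_x(0,z)\ge1/2$ on $[0,1]$, and $g_x(0,z)\le Ce^{-cz}$ for $z\ge0$. So the hazard rate of this density at $z=0$ has order $1$. By (i) and Lemma B.1(i), so do the one-sided derivatives of $-\log D(0,z)$ at $z=0$.

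The ratio of these two rates does not depend on the unit of length. So, on the part of each ray where $D\le0.36$, the logarithm of the tail mass is an increasing bi-Lipschitz function of $\log D$, with constants depending only on $d$. Integration over the rays gives the first claim. For (B.3), use in addition that $\min(t,1)\le W(t)\le1$. □

**Lemma B.4.** *There are constants $b,\varrho_0,\alpha_0$ with the following property. Let $t\le1/3$ and $|D(x)/t-1|\le10^{-3}$, and let $\nu=F/t$ in $x$-coordinates. There is a compact set $\Omega$ for which* **(C1)**–**(C3)** *hold and $F(U)\le1-c$. Every closed halfspace $H$ whose boundary meets $\varrho_0\mathbb B$, and for which $|\nu(H)-1|\le\alpha_0$, has the form $H(w,s)$ with $B(w,c)\subset\Omega$.*

*Proof.* The density $g$ of $\nu$ satisfies $g\asymp g_x$. For a small constant $\lambda$, let $B_0$ be the ball with center $(0,-(1-\lambda)z_0)$ and radius $\lambda/2$. By Lemma B.3(i) and log-concavity, $D\ge1.01\,t$ and $g\ge c$ on $B_0$.

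A halfspace of $\nu$-mass less than $1.01$ therefore misses $B_0$. If its boundary meets $\varrho_0\mathbb B$, with $\varrho_0\le\lambda/4$, its inward unit normal has last coordinate at least $c$. So it equals $H(w,s)$ with $|w|\le C_3$ and $|s|\le C\varrho_0$.

Define $q_0$ on $\mathbb R^m$ by $\Psi(w,q_0(w))=1$, and put

$$\Omega=\{w:|w|\le C_3+1,\ |q_0(w)|\le1/8\}.$$

We have $-\partial_s\Psi\ge c$ for $|w|\le C_3+2$ and $|s|\le1/4$. If $\varrho_0$ and $\alpha_0$ are small, a halfspace as in the statement thus has $|q_0(w)|\le1/16$. By (B.2), it then has $B(w,c)\subset\Omega$.

For large $b$, condition **(C1)** is clear and **(C2)** follows from (B.1). By (B.2), all the halfspaces $H(\theta)$, $\theta\in\mathcal A$, have $\nu$-mass less than $1.01$. So $U$ misses $B_0$, and $F(U)\le1-ct$. By **(C2)**, also $F(U)\le Ct$. Together these bounds give $F(U)\le1-c$.

It remains to check **(C3)**. Let $\xi$ and $\xi_0$ lie on the boundary of $H(\theta)$, where $\theta\in\mathcal A$ and $\xi_0\in\frac12\mathbb B$. The function $-\log g$ is convex and is at most $C$ on $B(\xi_0,1/4)$. Its tangent plane at $\xi$ is therefore at most $C$ on that ball, which gives

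$$\tfrac14|\nabla g(\xi)|\le g(\xi)(C+\log g(\xi))-\nabla g(\xi)\cdot(\xi-\xi_0).$$

Multiply by $1+|y|^2$ and integrate over the hyperplane. The vector $\xi-\xi_0$ is tangent to the hyperplane, so the last term can be integrated by parts within it. By **(C2)**, we obtain

$$\int(1+|y|^2)\,|\nabla g(y,s-w\cdot y)|\,dy\le C,\qquad(w,s)\in\mathcal A.$$

This integral bounds every second derivative of $\Psi$. Increasing $b$ completes the proof. □

## References

Arcones, M. A., Cui, H., and Zuo, Y. (2006). Empirical depth processes. *Test*, 15:151–177.

Arya, R., Arya, S., da Fonseca, G. D., and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4).

Bárány, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. *Mathematische Annalen*, 285:671–699.

Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A., and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Annales Henri Lebesgue*, 3:701–715.

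Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Bárány, I. and Steiger, W. (1994). On the expected number of $k$-sets. *Discrete & Computational Geometry*, 11:243–263.

Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probability Theory and Related Fields*, 173:1165–1196.

Calka, P. and Quilan, G. (2023). Limit theory for the first layers of the random convex hull peeling in the unit ball. *Probability Theory and Related Fields*, 187:1037–1091.

Cole, R., Sharir, M., and Yap, C. K. (1987). On $k$-hulls and related problems. *SIAM Journal on Computing*, 16:61–77.

Efron, B. (1965). The convex hull of a random set of points. *Biometrika*, 52:331–343.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, 16. arXiv:1011.0028.

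Guo, Z., Li, Y., and Pei, S. (2022). Expected size of random Tukey layers and convex layers. *Computational Geometry*, 103:101856.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geometric and Functional Analysis*, 16:1274–1290.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Liu, X., Mosler, K., and Mozharovskyi, P. (2019). Fast computation of Tukey trimmed regions and median in dimension $p>2$. *Journal of Computational and Graphical Statistics*, 28:682–697.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56:269–293.

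Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, 10:397–419.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Communications in Mathematical Physics*, 205:97–111.

Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Statistics Surveys*, 13:52–118.

Pafis, M. (2026). Random polytopes under wet-part doubling. arXiv:2612.01179.

Rényi, A. and Sulanke, R. (1963). Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 2:75–84.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, pp. 523–531.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer-Verlag, New York.
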